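\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{How Many Unguided Rollouts Does Guided RL Need?\\ The Minimax Rate of Guidance-Augmented Policy Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for LLM reasoning often mixes ordinary rollouts with rollouts generated under external guidance. When guidance moves the rollout distribution by at most $\delta$ in total variation, the analysis of Torres et al.\ leaves an error of order $\delta$ that further training does not remove. We remove this error and determine the optimal rate. With $n$ unguided and $m$ guided rollouts of length $H$, and fixed smoothness constants, the smallest expected gradient norm that a learner can guarantee is, up to factors logarithmic in $n+m$,
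\[
\sqrt H\,\Big[(n+m)^{-1/3}+\min\big\{\delta,(\delta/n)^{1/3}\big\}\Big].
\]
Thus an unguided fraction of about $\delta$ suffices for convergence at the optimal rate, and at high accuracy it is necessary. The result holds for the expected reward and for the GRPO objective. The lower bound applies to all adaptive learners, even those that know the policy and see every token. Its unguided case shows that $\widetilde\Omega(\epsilon^{-3})$ trajectories are needed to find an $\epsilon$-stationary policy in the standard interaction model. That bound was previously available only for oracles that hide states and actions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Language models are commonly trained to reason by sampling answers, checking them with a verifier, and applying a policy-gradient update such as GRPO~\citep{shao}. Methods such as LUFFY~\citep{luffy}, ExPO~\citep{expo} and TAPO~\citep{tapo} add rollouts obtained with outside help. Torres, Almeida, Adams and Rocha~\citep{torres} model this help as an operator that rewrites the prompt and shifts the rollout distribution by at most $\delta$ in total variation. Their method, GA-GRPO, averages guided and unguided gradients with a scalar weight. Their main theorem asserts convergence to an $O(\delta\sqrt T)$-neighbourhood of stationarity, where $T$ denotes both the rollout length and the number of updates. They also argue that this error cannot be avoided.

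This leaves three questions. First, \emph{can guided training converge exactly}? Under either reading of $T$, the bound of~\citep{torres} does not tend to zero. Second, \emph{how many rollouts must be unguided}? Sending the scalar weight to zero removes the bias, but it also discards the guided data. Third, \emph{what is the best possible rate}? This has been open even without guidance. Variance-reduced methods use $O(\epsilon^{-3})$ trajectories, but Paczolay et al.~\citep{paczolay} point out that their matching lower bound does not cover a learner that observes its trajectories.

We answer these questions up to logarithmic factors. We need the smoothness, divergence and reward assumptions of~\citep{torres}, but not its second-moment assumption. Unlike GA-GRPO, our algorithm evaluates the likelihood of each rollout both with and without guidance.

\paragraph{Contributions.} Write $\sigma=L\sqrt H$, where $L$ bounds the gradient of a token's log-probability. The following summary holds when the smoothness constant satisfies $L^2\le\beta\le L^2\sqrt H$; the theorems cover all $L$ and $\beta$.
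\begin{itemize}
\item We give a first-order method that reaches expected gradient norm $\epsilon$, however small, with $O(\sigma^3/\epsilon^3)$ rollouts. At most a fraction $\delta\log^2(e/\delta)$ of them are unguided (Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches this guarantee simultaneously in the rollout length, the divergence and both budgets (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). This is the main technical contribution. The hard instance has one question, a deterministic binary verifier, and logarithmically many parameters.
\item We transfer both bounds to GRPO with standardised advantages, and we deduce the $\widetilde\Omega(\epsilon^{-3})$ lower bound for ordinary policy optimisation (Corollaries~\ref{cor:grpo} and~\ref{cor:pg}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} defines the model and the algorithm. Section~\ref{sec:theory} contains all statements and proofs, and Section~\ref{sec:conclusion} lists what remains open. The paper has no experiments.

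\section{Related Work}
\label{sec:related}

\paragraph{Guidance for RL Reasoners.} The guidance operator and its divergence are due to~\citep{torres}. We use those definitions and none of the results of that paper. Its Theorem~3 asserts a bias lower bound for every guided estimator. This cannot hold for estimators that use likelihoods, since Lemma~\ref{lem:split} below gives an unbiased one. Our lower bound recovers a floor of order $\delta\sqrt H$, up to logarithms, when unguided rollouts are absent or scarce. The function that GRPO ascends was identified by Davis and Recht~\citep{davis}.

\paragraph{Variance Reduction and Auxiliary Data.} For on-policy data, $O(\epsilon^{-3})$ upper bounds are known~\citep{shen,xu,paczolay}. Our algorithm is assembled from existing ideas: the normalised SPIDER recursion~\citep{fang}, sampling along the segment between two iterates~\citep{shen}, and truncated importance weights with an on-policy correction. The last device appears in ACER~\citep{acer} and is a form of multiple importance sampling~\citep{veach,owen}. What we add is the analysis showing that the correction needs only a $\widetilde O(\delta)$ share of the data. Other work uses auxiliary samples through a learned behaviour policy~\citep{papini}, a control variate~\citep{liu}, or an auxiliary objective with a similar Hessian~\citep{chayti}. With a single biased oracle, known guarantees stop at the level of the bias~\citep{ajalloeian,shyam}.

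\paragraph{Lower Bounds.} Chain constructions give lower bounds for nonconvex optimisation with derivative oracles in high dimension~\citep{carmon,arjevani}. The closest result to ours is the $\Omega(\epsilon^{-3})$ bound of~\citep{paczolay}, whose model hides states and actions and allows rewards to depend on the parameter. For observed trajectories, Cesani et al.~\citep{cesani} prove an $\Omega(\epsilon^{-2})$ bound for near-optimality under gradient domination. We know of no earlier bound with exponent three for observed trajectories, and none for two budgets. Our construction borrows hidden paths and a clock coordinate from lower bounds for fixed points and local search~\citep{hpv,zhang}. Periodic hard instances for bounded objectives appear in~\citep{hollender}. The passage from a nonsmooth function to its smoothing follows the idea behind Goldstein stationarity~\citep{goldstein,lin}.

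\section{Guidance-Augmented Policy Optimisation}
\label{sec:method}

\subsection{Problem Formulation}

Questions $q$ have law $P_{\mathcal Q}$. A policy with parameter $\theta\in\R^d$ generates $o=(a_1,\dots,a_H)$ over a finite vocabulary, with probability $\pi_\theta(o\mid q)=\prod_h\pi_\theta(a_h\mid q,a_{<h})$. A verifier returns $R(o\mid q)\in[0,1]$. For rewards in $[0,R_{\max}]$, multiply every gradient bound by $R_{\max}$. The expected reward and its gradient are
\[
J(\theta)=\E_q\E_{o\sim\pi_\theta}R(o\mid q),\qquad
\nabla J(\theta)=\E_q\E_{o\sim\pi_\theta}[R\,S_\theta],\qquad
S_\theta=\nabla_\theta\log\pi_\theta(o\mid q).
\]

Now let rewards be binary, and consider GRPO with groups of size $\Gamma\ge2$. Advantages are standardised within the group, and are zero if all its rewards agree. By~\citep{davis}, the expected on-policy update is the gradient of
\begin{equation}\label{eq:grpo}
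J_{\rm GRPO}(\theta)=\E_q\,\E_{o_1,\dots,o_\Gamma\sim\pi_\theta}\,\psi\Big(\sum_{i}R(o_i\mid q)\Big),
\qquad \psi(j)=\frac1\Gamma\sum_{i=0}^{j-1}w_i,
\end{equation}
where $w_i=\sqrt{(\Gamma-1-i)/(i+1)}+\sqrt{i/(\Gamma-i)}$. We treat $J$ first and return to $J_{\rm GRPO}$ in Corollary~\ref{cor:grpo}.

\subsection{Guidance and Rollout Budgets}

\begin{definition}[Guidance Operator~\citep{torres}]
A guidance operator $G$ maps a question $q$ to a random prompt $q'$. The guided rollout law is $\mu_\theta(o\mid q)=\E_{q'\sim G(q)}\pi_\theta(o\mid q')$.
\end{definition}

\begin{definition}[Learner]
An $(n,m)$-learner knows the policy family, $P_{\mathcal Q}$ and $G$, but not $R$. In each request it chooses a parameter $\theta$, a question $q$ in the support of $P_{\mathcal Q}$, and one of the laws $\pi_\theta(\cdot\mid q)$ and $\mu_\theta(\cdot\mid q)$. It receives a rollout $o$ from that law, together with $R(o\mid q)$. After at most $n$ unguided and $m$ guided requests it outputs some $\widehat\theta\in\R^d$. It may be adaptive, randomised and computationally unbounded.
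\end{definition}

\subsection{The Split Estimator}
\label{sec:alg}

We give each rollout its own guidance weight,
\[
\lambda(o)=\min\{1,\ \mu_\theta(o\mid q)/\pi_\theta(o\mid q)\}.
\]
Let $X$ be a vector-valued statistic of a rollout. Given $m'\ge1$ guided and $n'\ge0$ unguided rollouts, all independent and each with a fresh question, the \emph{split estimator} of the unguided mean of $X$ is
\begin{equation}\label{eq:split}
\widehat X(m',n')=\frac1{m'}\sum_{\rm guided}\lambda\,\frac{\pi_\theta}{\mu_\theta}\,X+\frac1{n'}\sum_{\rm unguided}(1-\lambda)X .
\end{equation}
The second sum is omitted when $n'=0$. The parameter $\theta$ may also be drawn independently for each rollout from a common law.

We apply~\eqref{eq:split} to two statistics. The first is $RS_\theta$. The second estimates $\nabla J(\theta+v)-\nabla J(\theta)$. Draw $x$ uniformly from $[0,1]$, sample the rollout at $\theta+xv$, abbreviate $S_x=S_{\theta+xv}$, and put
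\begin{equation}\label{eq:Y}
Y=R\,\big[\langle S_x,v\rangle\big((1-x)S_0+xS_1\big)+S_1-S_0\big].
\end{equation}

\paragraph{Algorithm.} Fix an integer $B\ge1$. In the notation of Table~\ref{tab:notation}, let
\[
b=\lfloor\bar\delta B\rfloor,\qquad \eta=\frac{\sigma}{B\ell},\qquad T=B\lceil\gamma B\rceil .
\]
Start from any $\theta_0$. For $i=0,\dots,T-1$:
\begin{enumerate}
\item If $B$ divides $i$, let $\widehat g_i$ be the split estimator of $RS_{\theta_i}$ with $(m',n')=(B^2,bB)$.
\item Otherwise let $\widehat g_i=\widehat g_{i-1}+\widehat Y(B,b)$, using the segment from $\theta_{i-1}$ to $\theta_i$.
\item Set $\theta_{i+1}=\theta_i+\eta\,\widehat g_i/\|\widehat g_i\|$, with $0/0=0$.
\end{enumerate}
Output a uniformly random iterate among $\theta_0,\dots,\theta_{T-1}$.

\subsection{Notation Table}

The letters $c,C$ denote positive absolute constants that may change from line to line. Unmarked norms $\|\cdot\|$ are Euclidean. Table~\ref{tab:notation} lists the remaining symbols.

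\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$H$, $T$ & Rollout length, number of updates\\
$n$, $m$, $N=n+m$ & Unguided, guided and total budgets\\
$L$, $\beta$, $L_*=\min\{L,\sqrt\beta\}$ & Constants of Assumption~\ref{asm:smooth}\\
$\sigma=L\sqrt H$, $\ell=\sigma^2+\beta\sqrt H$ & Noise scale, smoothness scale\\
$\gamma=\ell/\sigma^2=1+\beta/(L^2\sqrt H)$ & Relative smoothness\\
$\delta$, $\bar\delta=\delta\log^2(e/\delta)$ & Guidance divergence and its inflation ($\bar\delta=0$ if $\delta=0$)\\
$\rho(n,m,\delta)=N^{-1/3}+\min\{\delta,(\delta/n)^{1/3}\}$ & The rate (the minimum is $\delta$ if $n=0$)\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{asm:smooth}
For every prompt, prefix and token, the token's log-probability is differentiable in $\theta$. Its gradient has norm at most $L$ and is $\beta$-Lipschitz, where $L,\beta>0$.
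\end{assumption}

\begin{assumption}[Bounded Guidance Divergence]\label{asm:div}
$D_{\rm TV}(\mu_\theta(\cdot\mid q),\pi_\theta(\cdot\mid q))\le\delta$ for all $q$ and $\theta$, where $\delta\in[0,1]$.
\end{assumption}

The upper bound uses Assumption~\ref{asm:div} only at the parameters that the algorithm queries. For given $H,L,\beta$, define the minimax error
\[
\mathcal E(n,m,\delta)=\inf_{(n,m)\text{-learners}}\ \sup_{\text{instances}}\ \E\|\nabla J(\widehat\theta)\|.
\]
The supremum is over all instances satisfying both assumptions, in any dimension and over any finite vocabulary.

\subsection{Bias and Variance of the Split Estimator}

Write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$, with the expectation taken under unguided sampling.

\begin{lemma}[Moments]\label{lem:moments}
Let $p\ge2$ and $\|v\|\le1/\sigma$. Then
\[
\|S_\theta\|_{L^p}\le C\sqrt p\,\sigma,\qquad
\E Y=\nabla J(\theta+v)-\nabla J(\theta),\qquad
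\|Y\|_{L^p}\le Cp\,\ell\|v\| .
\]
In particular, $\|\nabla J\|\le C\sigma$ and $\nabla J$ is $C\ell$-Lipschitz.
\end{lemma}

\begin{proof}
We use Pinelis's inequality~\citep[Theorem 3.5]{pinelis}. If a Euclidean martingale starts at zero and has $H$ increments of norm at most $a$, then its final norm exceeds $y$ with probability at most $2e^{-y^2/(2Ha^2)}$. Its $L^p$ norm is therefore at most $Ca\sqrt{pH}$. The token scores are martingale increments of norm at most $L$, which proves the first claim.

For a fixed rollout, $\pi_{\theta+xv}Y$ is the $x$-derivative of $R\,\pi_{\theta+xv}\,((1-x)S_0+xS_1)$. Integrate over $x$, sum over $o$ and average over $q$ to obtain the second claim.

Fix $x$ and $i\in\{0,1\}$. The difference $S_i-S_x$ is a sum of $H$ token terms, each of norm at most $\beta\|v\|$. Scores have mean zero under their own law. So, given the prefix, the mean of a term under $\pi_{\theta+xv}$ is
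\[
\sum_a\big(\pi_{\theta+xv}(a)-\pi_{\theta+iv}(a)\big)\nabla\log\pi_{\theta+iv}(a).
\]
This has norm at most $L^2\|v\|$, because $\sum_a\|\nabla\pi_\theta(a)\|\le L$ for all $\theta$. Applying Pinelis's inequality to the centred terms gives
\[
\|S_i-S_x\|_{L^p}\le HL^2\|v\|+C\beta\sqrt{pH}\,\|v\|\le C\sqrt p\,\ell\|v\|.
\]
By Cauchy--Schwarz, $\|Y\|_{L^p}\le Cp\,\sigma\|v\|(\sigma+\ell\|v\|)+C\sqrt p\,\ell\|v\|\le Cp\,\ell\|v\|$. The Lipschitz bound follows for short steps, and hence for all steps.
\end{proof}

\begin{lemma}[Bias and Variance]\label{lem:split}
Suppose $\|X\|_{L^p}\le pA$ for all $p\ge2$. If $n'\ge1$, the split estimator is unbiased and
\[
\E\|\widehat X-\E X\|^2\le4A^2\Big(\frac1{m'}+\frac{e\bar\delta}{n'}\Big).
\]
If $n'=0$, its variance is at most $4A^2/m'$ and its bias has norm at most $4\bar\delta A$.
\end{lemma}

\begin{proof}
The two averages in~\eqref{eq:split} have means $\E[\lambda X]$ and $\E[(1-\lambda)X]$. Since $\lambda\le1$ and $\lambda\pi/\mu\le1$, a guided summand has second moment at most $\E\|X\|^2\le4A^2$.

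Next, $\E(1-\lambda)=\E_{q,\theta}\sum_o(\pi-\mu)_+\le\delta$. H\"older's inequality with $p=\log(e/\delta)$ gives
\[
\E\big[(1-\lambda)\|X\|^2\big]\le\delta^{1-1/p}\|X\|_{L^{2p}}^2\le4e\bar\delta A^2;
\]
for $\delta=0$ the left side vanishes. This bounds the second moment of an unguided summand. By Cauchy--Schwarz it also gives $\|\E[(1-\lambda)X]\|\le(4e\delta\bar\delta)^{1/2}A\le4\bar\delta A$.
\end{proof}

\subsection{A Hard Family of Verifiers}
\label{sec:hard}

The hard objective hides a sequence of $k$ keys. Knowing one key leads to a region with a weak signal about the next, and all nearly stationary points lie in regions that encode the last key. The weak signal is carried by rare rollouts, which guidance suppresses. We first build a chain near one point, then extend it to a bounded function on all of $\R^d$, and finally realise that function as an expected reward.

\paragraph{The chain.} Fix integers $k,t\ge1$, and set
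\[
D=2000t,\qquad K=20Dk,\qquad r=10^{-3},\qquad c_0=4r^2.
\]
The keys are $u_1,\dots,u_k\in\{\pm25\}^t$. Put $u_{-1}=u_0=u_{k+1}=0$. Write points of $\R^{2t+1}$ as $z=(D\tau,x^0,x^1)$, where $\tau\in\R$ and $x^0,x^1\in\R^t$. Superscripts on $x$ are read modulo $2$. Let $|\cdot|$ be the maximum norm, and let $\|z\|_\circ=\max\{|\tau|,|x^0|,|x^1|\}\le\|z\|_1$.

For $0\le j\le k+1$, let $p_j$ be the point with $\tau=j$, $x^j=u_j$ and $x^{j+1}=u_{j-1}$. Thus $p_0=0$. For $0\le j\le k$, define
\begin{align*}
V_j(z)&=\max\big\{0,\ |x^j-u_j|-10(\tau-j),\ |x^{j+1}-u_{j-1}|-100(\tau-j),\ 10(\tau-j)-15\big\},\\
\widetilde F_j(z)&=j+3-V_j(z)-K\big(V_j(z)-2\big)_+,\\
F_j(z)&=\widetilde F_j(z)-r\|z-p_{j+1}\|_\circ .
\end{align*}
The last term is the weak signal about $u_{j+1}$. Put
\[
F_*(z)=-\|z\|_1,\qquad F=\max\{F_*,F_0,\dots,F_k\},\qquad \widetilde F=\max\{F_*,\widetilde F_0,\dots,\widetilde F_k\}.
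\]
A piece is \emph{active} at $z$ if it attains the maximum there. Each $V_j$ is convex, $1$-Lipschitz for $\|\cdot\|_1$ and $101$-Lipschitz for $\|\cdot\|_\circ$. It vanishes at $p_j$ and on the $\ell_1$-ball of radius $r$ about $p_{j+1}$. All pieces are concave.

If $V=V_j(z)$, the definition gives
\[
-\tfrac V{100}\le\tau-j\le\tfrac32+\tfrac V{10},\qquad
|x^j-u_j|\le2V+15,\qquad |x^{j+1}-u_{j-1}|\le11V+150 .
\]
Hence $\|z\|_1\le D(k+2+V)$. If $V\ge5/2$, then $K(V-2)\ge4DkV>k+3+D(k+2+V)$. We obtain
\begin{align}
V_j(z)\ge\tfrac52\ &\Longrightarrow\ F_j(z)\le\widetilde F_j(z)<F_*(z),\label{eq:far}\\
V_j(z)\le3\ &\Longrightarrow\
\begin{cases}
-0.03\le\tau-j\le1.8,\quad |x^j-u_j|\le21,\quad r\|z-p_{j+1}\|_\circ\le\frac14,\\
\|z-p_j\|_1\le2D,\quad \|z-p_{j+1}\|_1\le2D .
\end{cases}\label{eq:near}
\end{align}
Consequently $F-F_*$ and $\widetilde F-F_*$ take values in $[0,7Dk]$ and vanish when $\|z\|_1>6Dk$. Also $|F-\widetilde F|\le1/4$.

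\begin{lemma}[A Common Ascent Direction]\label{lem:chain}
Let $\mathcal B$ be the closed $\ell_1$-ball of radius $r$ about $z^\circ$, and suppose $F_k$ is nowhere active in $\mathcal B$. Then there is $v$ with $\|v\|_1\le2D$ such that
\[
F(z+sv)\ge F(z)+c_0s\qquad\text{for all }z\in\mathcal B,\ s\in[0,1].
\]
\end{lemma}

\begin{proof}
By concavity it suffices to find $v$ such that, for each $z\in\mathcal B$, every piece active at $z$ increases by at least $c_0$ from $z$ to $z+v$. We use two observations.

\emph{(a) If $i<k$, $F_i$ is active at $z$, and $\|z'-p_{i+1}\|_1\le r$, then $F_i(z')\ge F_i(z)+c_0$.} If we had $\|z-p_{i+1}\|_\circ<5r$, then $V_{i+1}(z)\le0.505$. By~\eqref{eq:near} this would give $F_{i+1}(z)>i+3\ge F_i(z)$, a contradiction. Hence $F_i(z)\le i+3-5r^2$, whereas $F_i(z')\ge i+3-r^2$.

\emph{(b) If $j\ge1$, $V_j(z)\le3$ and $\tau\le j+1/20$, then $V_{j-1}(z)=0$.} Indeed, $\tau-(j-1)\in[0.97,1.05]$, $|x^{j-1}-u_{j-1}|\le8<9.7$, and $|x^j-u_{j-2}|\le53.5<97$.

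Suppose first that only $F_*$ is active in $\mathcal B$. Since $F_0>0$ wherever $V_0\le2$, we have $\|z^\circ\|_1\ge V_0(z^\circ)>2$. The choice $v=-z^\circ/\|z^\circ\|_1$ increases $F_*$ by at least $1-2r$.

Otherwise let $j<k$ be the largest index such that $F_j$ is active somewhere in $\mathcal B$. By~\eqref{eq:far}, every $F_i$ active somewhere in $\mathcal B$ has $V_i\le3$ throughout $\mathcal B$. The range of $\tau$ in~\eqref{eq:near} then excludes $i\le j-2$. If $F_j$ is the only piece active in $\mathcal B$, take $v=p_{j+1}-z^\circ$ and apply (a).

In the remaining case, $F_*$ or $F_{j-1}$ is active at some point of $\mathcal B$. At that point $F_j\le j+2$, so $V_j\ge3/4$ there. Thus $V_j\ge0.7$ throughout $\mathcal B$. Take $v=p_j-z^\circ$, so that $\|z+v-p_j\|_1\le r$ for all $z\in\mathcal B$. We check each possible piece.
\begin{itemize}
\item We have $F_j(z)\le j+2.3$ and $F_j(z+v)\ge j+3-r-1/4$.
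\item If $F_{j-1}$ is active at $z$, apply (a).
\item If $F_*$ is active at $z$ and $j=0$, then $\|z\|_1>2$ as above, while $\|z+v\|_1\le r$.
\item If $F_*$ is active at $z$ and $j\ge1$, then $F_{j-1}(z)\le0$, so $V_{j-1}(z)>0$. By (b), $\tau>j+1/20$. Hence $\|z\|_1\ge Dj+100t$, while $\|z+v\|_1\le Dj+50t+r$.
\end{itemize}
Every increase is at least $c_0$. The bound on $\|v\|_1$ is in~\eqref{eq:near}.
\end{proof}

\paragraph{The periodic extension.} Expected rewards are bounded and the learner may output any point of $\R^d$. We must therefore hide minima and saddles as well as maxima. We do this by attaching a chain to every critical point of a sum of triangle waves.

Let $d=4t+1$, $P=40Dk$ and $M=2dP$. For $y\in\R^d$, let $\bar y_i=P\lfloor y_i/P+1/2\rfloor$; the point $\bar y$ is the centre of the \emph{cell} containing $y$. Exactly one parity is shared by at least $2t+1$ of the integers $\bar y_i/P$. Let $I$ consist of the first $2t+1$ indices with that parity. Put $\varsigma=1$ if the parity is even and $\varsigma=-1$ if it is odd. With $z=(y-\bar y)_I$ and $y'=(y-\bar y)_{I^c}$, define
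\begin{equation}\label{eq:f}
f(y)=\sum_{i=1}^d\operatorname{dist}(y_i,2P\Z)-\varsigma\,\chi(|y'|)\,(F-F_*)(z),\qquad
\chi(s)=\Big(1-\frac{(s-3)_+}{14Dk}\Big)_+ .
\end{equation}
Define $\widetilde f$ in the same way from $\widetilde F$.

The second term of~\eqref{eq:f} vanishes unless $|y-\bar y|\le15Dk$, and cells have half-width $20Dk$. So the formula for a cell remains valid within distance $1$ of that cell. Both $f$ and $\widetilde f$ are $2P$-periodic in each coordinate and $2K$-Lipschitz for $\|\cdot\|_1$. They satisfy
\begin{equation}\label{eq:size}
|f|\le M,\qquad|\widetilde f|\le M,\qquad|f-\widetilde f|\le1 .
\end{equation}
The two \emph{guesses} of $y$ are the vectors $25\operatorname{sign}(x^0)$ and $25\operatorname{sign}(x^1)$ read from its $z$, with $\operatorname{sign}0=1$. They do not depend on the keys, and they depend on $y$ only modulo $2P$. By~\eqref{eq:near}, if $V_j(z)\le3$ then $u_j$ is a guess of $y$, for $1\le j\le k$.

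\begin{lemma}[No Stationary Point Without the Last Key]\label{lem:periodic}
Suppose $u_k$ is not a guess of $y^\circ$. Then there are $v$ with $\|v\|_1\le2D$ and a fixed sign such that
\[
\pm\big(f(y+sv)-f(y)\big)\ge c_0s\qquad\text{whenever }\|y-y^\circ\|_1\le r,\ 0\le s\le1/(4D).
\]
\end{lemma}

\begin{proof}
Use the formula of the cell containing $y^\circ$. Suppose some $i\notin I$ has $|y_i^\circ-\bar y_i|>2$. Along coordinate $i$, on all the segments in question, the triangle wave has the same slope $1$ or $-1$. The second term of~\eqref{eq:f} has slope at most $7Dk/(14Dk)=1/2$ in absolute value. So the $i$th basis vector works.

Otherwise $\chi=1$ on the ball, and $f$ equals $-\varsigma F(z)$ plus a function of $y'$. Since $u_k$ is not a guess, $V_k>3$ at the centre of the ball. By~\eqref{eq:far}, $F_k$ is nowhere active in the ball. Apply Lemma~\ref{lem:chain} in the coordinates $I$.
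\end{proof}

\paragraph{The policy and the rewards.} Fix budgets with $N\ge2$, a number $\alpha\in(0,1/2]$, and integers
\begin{equation}\label{eq:k}
k\ge\max\{1/\alpha,\ (n/\alpha)^{1/3}\},\qquad t=\lceil C_0\log(kN)\rceil,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Let $\omega=r\sqrt H/(8d)$ and $\kappa=L_*\omega/\sqrt d$. Let $\zeta>0$ be a mesh, chosen later, such that $2PH/\zeta$ is an integer.

There is one question $q$, which guidance replaces by a fixed prompt $q'$. Under $q$ the tokens $a_h=(\varphi_h,y_h)$ are independent. The flag $\varphi_h$ is $\operatorname{Bernoulli}(\alpha)$, and
\[
y_h=\zeta\big\lfloor(\kappa\theta+\omega\xi_h)/\zeta\big\rfloor\bmod 2PH
\]
coordinatewise. Here $\xi_h\in\R^d$ has independent standard logistic coordinates and is independent of the flags. Under $q'$ the only change is that the first flag $\varphi_1$ is $\operatorname{Bernoulli}(\alpha/N)$. The vocabulary is finite, and neither the policy nor the guidance depends on the keys.

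The average $Z(o)=H^{-1}\sum_hy_h$ is well defined modulo $2P$. Define
\begin{equation}\label{eq:nu}
\nu(o)=\frac12+\frac{\widetilde f(Z)}{8M}+\varphi_1\,\frac{f(Z)-\widetilde f(Z)}{8\alpha M}.
\end{equation}
By~\eqref{eq:size} and $\alpha M\ge1$, we have $\nu\in[1/4,3/4]$. This will be the probability that $o$ is accepted. Averaging over the unguided flag and ignoring the rounding gives the objective
\[
J_0(\theta)=\frac12+\frac{\E f(\kappa\theta+\omega\bar\xi)}{8M},\qquad\bar\xi=\frac1H\sum_h\xi_h .
\]

\begin{lemma}[Regularity and Large Gradients]\label{lem:policy}
The policy satisfies Assumption~\ref{asm:smooth}, and its guidance divergence is at most $\alpha$. If $u_k$ is not a guess of $\kappa\theta$, then
\[
\|\nabla J_0(\theta)\|\ge\epsilon_0:=\frac{c_0\kappa}{32DM}\ge\frac{c\,L_*\sqrt H}{k\,t^{9/2}} .
\]
\end{lemma}

\begin{proof}
The two rollout laws differ only in one independent flag, so their divergence is $\alpha-\alpha/N$.

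The logistic log-density has first derivative in $[-1,1]$ and second derivative in $[-1/2,0]$. The probability of a given coordinate of $y_h$ is the integral of a shifted and scaled logistic density over a fixed set. Differentiate its logarithm with respect to the shift. The first derivative is a conditional mean of the score, so it has absolute value at most $1/\omega$. The second is the conditional mean of the second derivative plus the conditional variance of the score, so it has absolute value at most $1/\omega^2$. A token's log-probability therefore has gradient norm at most $\kappa\sqrt d/\omega=L_*\le L$. Its Hessian is diagonal, with norm at most $\kappa^2/\omega^2\le\beta$.

A standard logistic variable satisfies $\E e^{s\xi}=\pi s/\sin(\pi s)\le e^{2s^2}$ for $|s|\le1/2$. Apply Chernoff's bound with $s=1/(2\sqrt H)$ to each of the $2^d$ sign patterns:
\[
\Pr\big(\|\omega\bar\xi\|_1>r\big)=\Pr\big(\|\bar\xi\|_1>8d/\sqrt H\big)\le2^de^{-4d+d/2}\le e^{-2d}.
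\]
Take $v$ from Lemma~\ref{lem:periodic} at $y^\circ=\kappa\theta$. Use that lemma when $\|\omega\bar\xi\|_1\le r$, and the Lipschitz bound otherwise. The derivative of the smooth function $y\mapsto\E f(y+\omega\bar\xi)$ along $v$ at $y^\circ$ then has absolute value at least
\[
c_0(1-e^{-2d})-4KDe^{-2d}\ge c_0/2,
\]
by the choice of $t$. The claim follows from $\|v\|\le2D$, $DM=O(kt^3)$ and $\kappa\ge cL_*\sqrt H\,t^{-3/2}$.
\end{proof}

\begin{lemma}[The Last Key Stays Hidden]\label{lem:info}
Draw the keys independently and uniformly. Reward each requested rollout $o$ with a fresh $\operatorname{Bernoulli}(\nu(o))$ coin. For every $(n,m)$-learner, the probability that $u_k$ is a guess of $\kappa\widehat\theta$ is at most $1/8$.
\end{lemma}

\begin{proof}
Let $f_j$ and $\widetilde f_j$ be the versions of $f$ and $\widetilde f$ in which the pieces with index greater than $j$ are deleted. They also satisfy~\eqref{eq:size}. Define $\nu_j$ from them by~\eqref{eq:nu}, and put $\widetilde\nu_j=1/2+\widetilde f_j(Z)/(8M)$. Then:
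\begin{itemize}
\item $\nu_j$ depends only on the keys $u_1,\dots,u_{j+1}$, and $\widetilde\nu_j$ only on $u_1,\dots,u_j$;
\item by~\eqref{eq:far} and~\eqref{eq:near}, $\nu(o)=\nu_j(o)$ unless a guess of $Z(o)$ lies in $\{u_{j+1},\dots,u_k\}$.
\end{itemize}

Regard the output as a final request with $Z=\kappa\widehat\theta$ and no reward. Assign a request to \emph{stage} $\lfloor ik/(n+1)\rfloor\in\{0,\dots,k-1\}$ if exactly $i$ unguided rollouts precede it. By~\eqref{eq:k}, $\alpha k^2\ge1$, and each stage contains at most $(n+1)/k+1\le3\alpha k^2$ unguided rollouts.

In the \emph{staged experiment}, rewards in stage $j$ have mean $\nu_j$. Let $E_j$ be the event that some request in stage $j$ has a guess in $\{u_{j+1},\dots,u_k\}$. The staged and true experiments can be coupled to agree unless some $E_j$ occurs in the staged one. If none occurs, $u_k$ is not a guess of the output. It remains to bound $\Pr(E_j)$ in the staged experiment.

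Stop that experiment at the end of stage $j$. Compare it with a \emph{reference experiment} that is identical before stage $j$ and uses $\widetilde\nu_j$ during stage $j$. In the reference experiment, the transcript is independent of $u_{j+1},\dots,u_k$. Hence
\[
\Pr\nolimits_{\rm ref}(E_j)\le2k(N+1)2^{-t}.
\]

Let $W$ be the likelihood ratio of the staged experiment to the reference experiment, for the joint law of keys and transcript. It is a product with one factor for each reward in stage $j$. Condition on the keys and the past, including the choice of the current request. Under the reference law, the second moment of the current factor is
\[
1+\E\frac{(\nu_j-\widetilde\nu_j)^2}{\widetilde\nu_j(1-\widetilde\nu_j)}\le1+\frac{\Pr(\varphi_1=1)}{\alpha^2M^2}.
\]
The flag probability is $\alpha$ for an unguided request and $\alpha/N$ for a guided one. Along every transcript, these probabilities sum over the stage to at most $3\alpha^2k^2+\alpha\le4\alpha^2k^2$. The running squared likelihood ratio, divided by the running product of the displayed bounds, is a supermartingale. Therefore $\E_{\rm ref}W^2\le\exp(4k^2/M^2)\le e$. Cauchy--Schwarz now gives
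\[
\sum_{j<k}\Pr(E_j)\le k\sqrt{2ek(N+1)2^{-t}}\le\frac18 .\qedhere
\]
\end{proof}

\subsection{Main Theorems}

\begin{theorem}[Convergence Without a Bias Floor]\label{thm:upper}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:div}, for every integer $B\ge1$, the algorithm of Section~\ref{sec:alg} satisfies
\[
\E\|\nabla J(\widehat\theta)\|\le C\sigma/B .
\]
It uses at most $4\gamma B^3$ guided rollouts and at most $4\bar\delta\gamma B^3$ unguided rollouts. If $\bar\delta B<1$, it uses no unguided rollouts.
\end{theorem}

\begin{proof}
There are $\lceil\gamma B\rceil\le2\gamma B$ epochs of $B$ updates. Each uses at most $2B^2$ guided and $2bB$ unguided rollouts. This gives the counts.

Put $\epsilon=\sigma/B$, so that $\ell\eta=\epsilon$ and $\eta\le1/\sigma$. By Lemma~\ref{lem:moments}, Lemma~\ref{lem:split} applies conditionally on the past. We may take $A=C\sigma$ at the start of an epoch and $A=C\epsilon$ at the other updates. Within an epoch, $e_i=\widehat g_i-\nabla J(\theta_i)$ is a sum of martingale differences and conditional biases.

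If $b\ge1$, the biases vanish and $\bar\delta/b\le2/B$. If $b=0$, then $\bar\delta<1/B$, so the biases have total norm at most $C\bar\delta(\sigma+B\epsilon)\le C\epsilon$. In both cases the martingale part has second moment at most $C\sigma^2/B^2+B\cdot C\epsilon^2/B\le C\epsilon^2$. Hence $\E\|e_i\|\le C\epsilon$.

We have $\langle\nabla J(\theta_i),\widehat g_i/\|\widehat g_i\|\rangle\ge\|\nabla J(\theta_i)\|-2\|e_i\|$. Smoothness gives
\[
J(\theta_{i+1})\ge J(\theta_i)+\eta\|\nabla J(\theta_i)\|-2\eta\|e_i\|-C\ell\eta^2 .
\]
Sum over $i$ and use $0\le J\le1$ to obtain $\E\|\nabla J(\widehat\theta)\|\le1/(\eta T)+C\epsilon$. Finally, $\eta T\ge1/\epsilon$.
\end{proof}

\begin{theorem}[Lower Bound for All Learners]\label{thm:lower}
Fix $H\ge1$, $L,\beta>0$, $\delta\in[0,1]$ and budgets with $N\ge2$. There are a policy family in dimension $O(\log N)$, a single question and a guidance operator satisfying Assumptions~\ref{asm:smooth} and~\ref{asm:div} with the following property. For every $(n,m)$-learner, some deterministic binary verifier has
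\[
\E\|\nabla J(\widehat\theta)\|\ge\frac{c\,L_*\sqrt H}{\log^{9/2}N}\,\rho(n,m,\delta).
\]
\end{theorem}

\begin{proof}
We first show that the instance of Section~\ref{sec:hard} forces an expected gradient norm of at least $\epsilon_0/4$ when $\zeta$ is small. Draw the keys uniformly. Then draw the values $R(o)\sim\operatorname{Bernoulli}(\nu(o))$ once and for all, independently over $o$. Let $J_R$ and $J_\nu$ be the objectives with rewards $R$ and $\nu$. Let $p_\zeta$ be the supremum of the probability of a single rollout, over all parameters and both prompts. Then $p_\zeta\to0$ as $\zeta\to0$, with all other quantities fixed. The next three statements hold for sufficiently small $\zeta$, uniformly over keys and learners.

First, some rollout is repeated with probability at most $N^2p_\zeta\le1/8$. Until that happens, the interaction agrees with the fresh-coin experiment of Lemma~\ref{lem:info}.

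Second, $\sup_\theta\|\nabla J_\nu-\nabla J_0\|\le\epsilon_0/4$. Both objectives integrate a function that does not depend on $\theta$ against the density of $(\kappa\theta+\omega\xi_h)_{h\le H}$. The two functions differ by at most $2Kd\zeta/(8M)$, and the score of this density has norm at most $HL$.

Third, $\sup_\theta\|\nabla J_R-\nabla J_\nu\|\le\epsilon_0/4$ with probability at least $7/8$. Indeed, for fixed $\theta$,
\[
\E\|\nabla J_R(\theta)-\nabla J_\nu(\theta)\|^2\le\sum_o\pi_\theta(o)^2\|S_\theta(o)\|^2\le p_\zeta\sigma^2 .
\]
Both gradients are $C\ell$-Lipschitz and have period $2PH/\kappa$ in each coordinate. Chebyshev's inequality on a finite net, chosen independently of $\zeta$, proves the statement.

Combining these statements with Lemmas~\ref{lem:policy} and~\ref{lem:info}, we have $\|\nabla J_R(\widehat\theta)\|\ge\epsilon_0/2$ with probability at least $5/8$. By averaging, some fixed verifier satisfies
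\begin{equation}\label{eq:lb}
\E\|\nabla J_R(\widehat\theta)\|\ge\frac{\epsilon_0}4\ge\frac{cL_*\sqrt H}{k\log^{9/2}(kN)} .
\end{equation}

It remains to choose the parameters. Suppose $\min\{\delta,(\delta/n)^{1/3}\}\le N^{-1/3}$. Use the construction for budgets $(N,0)$ with $\alpha=1/2$ and $k=\lceil2N^{1/3}\rceil$, and replace its guidance operator by the identity. Every $(n,m)$-learner is then an $(N,0)$-learner. Otherwise use the construction as given, with $\alpha=\delta/2$ and $k=\lceil\max\{2/\delta,(2n/\delta)^{1/3}\}\rceil$. In both cases $k\le3N$ and $1/k\ge c\rho(n,m,\delta)$, so~\eqref{eq:lb} proves the theorem.
\end{proof}

\begin{theorem}[Minimax Rate]\label{thm:minimax}
For all $H\ge1$, $L,\beta>0$, $\delta\in[0,1]$ and budgets with $N\ge2$,
\[
\frac{c\,\min\{L,\sqrt\beta\}}{\log^{9/2}N}\ \le\
\frac{\mathcal E(n,m,\delta)}{\sqrt H\,\big[N^{-1/3}+\min\{\delta,(\delta/n)^{1/3}\}\big]}\ \le\
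CL\Big(1+\frac{\beta}{L^2\sqrt H}\Big)^{1/3}\log^2N .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, first let $m\ge n$, and put
\[
B_*=\min\Big\{\Big(\frac m{4\gamma}\Big)^{1/3},\ \max\Big\{\frac1{2\bar\delta},\Big(\frac n{4\gamma\bar\delta}\Big)^{1/3}\Big\}\Big\},
\]
where the maximum is infinite if $\delta=0$. If $B_*\ge1$, Theorem~\ref{thm:upper} with $B=\lfloor B_*\rfloor$ respects both budgets. If $B_*<1$, output any point and use $\|\nabla J\|\le C\sigma$. Either way,
\[
\mathcal E(n,m,\delta)\le C\sigma/B_*\le C\sigma\gamma^{1/3}\rho(n,m,\bar\delta).
\]
If $n>m$, run the algorithm with $\mu=\pi$ and $\delta=0$, serving all its requests from the $n$ unguided rollouts. This gives $C\sigma\gamma^{1/3}N^{-1/3}$.

Finally, $\rho(n,m,\bar\delta)\le C\rho(n,m,\delta)\log^2N$. For $\delta\ge1/N$ this follows from $\log(e/\delta)\le C\log N$. For $\delta<1/N$ it follows from $\bar\delta\le C\sqrt\delta\le CN^{-1/3}$.
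\end{proof}

\begin{corollary}[GRPO]\label{cor:grpo}
For binary verifiers and any group size $\Gamma\ge2$, Theorem~\ref{thm:minimax} also holds with $J_{\rm GRPO}$ in place of $J$. The upper constant then depends on $\Gamma$.
\end{corollary}

\begin{proof}
In~\eqref{eq:grpo}, $0\le\psi\le\frac2\Gamma\sum_{i<\Gamma}\sqrt{i/(\Gamma-i)}\le2\int_0^1(1-x)^{-1/2}dx=4$. Regard a group of independent rollouts for one question as a single rollout of length $\Gamma H$, with reward $\psi/4$. The guided and unguided product laws have divergence at most $\min\{1,\Gamma\delta\}$. The proof of the upper bound uses only this divergence and access to samples and likelihoods. It therefore applies with budgets $\lfloor n/\Gamma\rfloor$ and $\lfloor m/\Gamma\rfloor$, and the bound changes by a factor depending only on $\Gamma$. For $N<4\Gamma$, use the trivial gradient bound instead.

The hard instance has one question. There, differentiating the binomial expectation in~\eqref{eq:grpo} gives $\nabla J_{\rm GRPO}=\E[w_i]\,\nabla J$, with $i\sim\operatorname{Binomial}(\Gamma-1,J(\theta))$. Every $w_i$ is at least $1$. Indeed, one of its two terms is at least $1$ unless $i=(\Gamma-1)/2$, and in that case $w_i=2\sqrt{(\Gamma-1)/(\Gamma+1)}\ge\sqrt2$. So $\|\nabla J_{\rm GRPO}\|\ge\|\nabla J\|$.
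\end{proof}

\begin{corollary}[Ordinary Policy Optimisation]\label{cor:pg}
Let $Q=L_*\sqrt H/\epsilon$ exceed a sufficiently large absolute constant. Any learner that uses only unguided rollouts and guarantees $\E\|\nabla J(\widehat\theta)\|\le\epsilon$ under Assumption~\ref{asm:smooth} needs at least $cQ^3/\log^{27/2}Q$ rollouts.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=0$ and $\delta=0$. If $2\le N\le Q^3$, it gives $N^{1/3}\ge cQ/\log^{9/2}Q$. Smaller budgets are covered by the case $N=2$.
\end{proof}

For $H=1$ the hard instance is a bandit. It embeds in a discounted MDP by moving to an absorbing state with zero reward after the first action. Thus the $O(\epsilon^{-3})$ guarantee of~\citep{paczolay} is optimal in $\epsilon$, up to logarithms, in the model where that algorithm actually runs.

\subsection{Discussion}

For the first two points, assume $L^2\le\beta\le L^2\sqrt H$ and budgets polynomial in $\sigma/\epsilon$, and ignore logarithmic factors.

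\paragraph{When Unguided Rollouts Are Needed.} For $\epsilon\gg\delta\sigma$, guided rollouts alone suffice. For $\epsilon\ll\delta\sigma$, about $\delta\sigma^3/\epsilon^3$ unguided rollouts are necessary and sufficient. The total budget is about $\sigma^3/\epsilon^3$ in both regimes. The required unguided fraction therefore stays near $\delta$ as the accuracy improves.

\paragraph{What Small Divergence Provides.} A divergence bound lets guided rollouts replace most unguided ones. It does not reduce the worst-case total, because it does not force the guidance to be informative. A proof that guidance reduces the total needs an assumption linking the guidance to the verifier.

\paragraph{Why a Scalar Weight Loses.} Consider one token made of independent bits $(\varphi,a,a')$. Let $\Pr(a=1)=1/(1+e^{-\theta})$, and let $a'$ be fair. Let $\Pr(\varphi=1)$ be $\delta\le1/2$ without guidance and $\delta/2$ with it. Take $R=\varphi a+(1-\varphi)a'$. At $\theta=0$, the unguided variance of $RS_\theta$ is at least $1/16$, and its guided mean has bias $\delta/8$. Mixing the two sample means with any fixed weight $\lambda$ gives mean squared error at least
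\[
\frac{(1-\lambda)^2}{16n}+\frac{\lambda^2\delta^2}{64}\ge\frac{\min\{1/n,\delta^2\}}{256},
\]
however large $m$ is. The split estimator achieves $O(1/m+\bar\delta/n)$. The vanishing guidance weight prescribed in~\citep{torres} reflects the use of one weight for all rollouts.

\section{Conclusion}
\label{sec:conclusion}

Guided policy optimisation need not have a bias floor. For fixed $L$ and $\beta$, its minimax stationarity error is $\sqrt H\,[(n+m)^{-1/3}+\min\{\delta,(\delta/n)^{1/3}\}]$ up to logarithmic factors, both for expected reward and for GRPO with a fixed group size.

Several questions remain. We have not optimised the logarithms, and the lower bound loses its force when the guided budget is exponentially large. The dependence on $L$ and $\beta$ is matched only for $L^2\lesssim\beta\lesssim L^2\sqrt H$. The hard instance uses a vocabulary that grows with the budget. Finally, the algorithm needs a bound on $\delta$ and the guided likelihood, which takes one evaluation for each prompt that $G$ can produce from the question. We do not know whether the same unguided fraction is achievable when $G$ can only be sampled.

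\begin{thebibliography}{99}\small
\bibitem{torres} S.~Torres, G.~Almeida, C.~Adams, C.~Rocha. When does external guidance help LLM reasoning? A bias-variance theory of guidance-augmented GRPO. arXiv:2610.06861, 2026.
\bibitem{shao} Z.~Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{luffy} J.~Yan et al. Learning to reason under off-policy guidance. NeurIPS, 2025.
\bibitem{expo} R.~Zhou et al. ExPO: Unlocking hard reasoning with self-explanation-guided reinforcement learning. NeurIPS, 2025.
\bibitem{tapo} J.~Wu et al. Thought-augmented policy optimization. arXiv:2505.15692, 2025.
\bibitem{paczolay} G.~Paczolay, M.~Papini, A.~M.~Metelli, I.~Harmati, M.~Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
\bibitem{davis} D.~Davis, B.~Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
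\bibitem{shen} Z.~Shen, A.~Ribeiro, H.~Hassani, H.~Qian, C.~Mi. Hessian aided policy gradient. ICML, 2019.
\bibitem{xu} P.~Xu, F.~Gao, Q.~Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\bibitem{fang} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{acer} Z.~Wang et al. Sample efficient actor-critic with experience replay. ICLR, 2017.
\bibitem{veach} E.~Veach, L.~Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.
\bibitem{owen} A.~Owen, Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.}, 2000.
\bibitem{papini} M.~Papini, G.~Manganini, A.~M.~Metelli, M.~Restelli. Policy gradient with active importance sampling. arXiv:2405.05630, 2024.
\bibitem{liu} X.~Liu et al. A multi-fidelity control variate approach for policy gradient estimation. arXiv:2503.05696, 2025.
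\bibitem{chayti} E.~M.~Chayti, S.~P.~Karimireddy. Optimization with access to auxiliary information. arXiv:2206.00395, 2022.
\bibitem{ajalloeian} A.~Ajalloeian, S.~U.~Stich. On the convergence of SGD with biased gradients. ICML Workshop on Beyond First Order Methods in ML Systems, 2020.
\bibitem{shyam} A.~Shyam, B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.
\bibitem{cesani} L.~Cesani, M.~Papini, M.~Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem{hpv} M.~Hirsch, C.~Papadimitriou, S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 1989.
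\bibitem{zhang} S.~Zhang. Tight bounds for randomized and quantum local search. \emph{SIAM J. Comput.}, 2009.
\bibitem{hollender} A.~Hollender, M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
\bibitem{goldstein} A.~A.~Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Programming}, 1977.
\bibitem{lin} T.~Lin, Z.~Zheng, M.~I.~Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22(4), 1994.
\end{thebibliography}

\end{document}
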